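\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\qh}{\widehat q}
\newcommand{\qt}{\widetilde q}
\newcommand{\Ph}{\widehat P}
\newcommand{\Pt}{\widetilde P}
\newcommand{\Pb}{\bar P}
\newcommand{\Vh}{\widehat V}
\newcommand{\Vb}{\bar V}
\newcommand{\dhat}{\widehat d}
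\newcommand{\dbar}{\bar d}
\newcommand{\ellbar}{\bar\ell}
\newcommand{\Dpsi}{D_\Psi}
\newcommand{\BOMD}{\texorpdfstring{B$^2$OMD}{B2OMD}}
\newcommand{\OmdReg}{\textnormal{\textsc{OMD-Regret}}}
\newcommand{\Gap}{\textnormal{\textsc{Gap}}}

\title{A Short Proof of the Near-Optimal Regret Guarantee for Adversarial MDPs
with Unknown Transitions and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in layered adversarial Markov decision processes when the transition is unknown and only the losses of visited pairs are revealed. For horizon $L$, $X$ states, $A$ actions, and $T$ episodes, \citet{zhang2026} proved that the efficient algorithm \BOMD{} has expected regret $\order(L\sqrt{XAT\iota}+X^5A\iota^2)$, where $\iota=14\log(XAT)$. The leading term is optimal up to the logarithm. We give a short, elementary proof for the same algorithm with the same parameters, and obtain the slightly smaller additive term $X^5A\iota^2/L$. The main observation is that the mean input to mirror descent is a convex combination of two functions: the true loss shifted by a potential, and a smaller function that averages to zero under the current policy. This replaces the four error terms of the original analysis by a single one. The proof needs neither an error bound for the value estimate nor Hellinger distances.
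\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns online learning in episodic adversarial Markov decision processes (MDPs) with unknown transitions and bandit feedback \citep{evendar2009,rosenberg2019,jin2020}. A learner crosses a layered MDP $T$ times. The dynamics stay the same but are not disclosed, an adversary sets new losses for every episode, and only the losses along the learner's own path are revealed. Performance is measured by the regret against the best single policy.

Write $L$ for the horizon, $X$ for the total number of states, and $A$ for the number of actions. With known dynamics, the optimal regret is $\widetilde\Theta(\sqrt{LXAT})$ \citep{zimin2013}. With unknown dynamics, it is $\Omega(L\sqrt{XAT})$ \citep{jin2018,domingues2021}, and for several years the best upper bound was the $\otil(LX\sqrt{AT})$ of \citet{jin2020}. \citet{kulkarni2026} reached the right power of $X$ with a bound of $\otil(L^{5/2}\sqrt{XAT})$. The optimal rate was then attained by \citet{li2026} and by \citet{zhang2026}. Both arguments are involved. The first follows losses that are released gradually while the policy moves. The second splits the regret into five terms, propagates the error of a value estimate through the layers, and compares trajectory laws in Hellinger distance. We therefore ask:
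\begin{center}
\emph{How much of this machinery is needed to prove the optimal rate?}
\end{center}

\paragraph{Contributions.}
We prove the main theorem of \citet[Theorem~3.1]{zhang2026} for the unmodified algorithm, Bias-Injected Block Occupancy Mirror Descent (\BOMD{}). The only result we quote is the empirical Bernstein inequality. The proof is shorter for three reasons.

(i) We do not separate the loss estimate from the injected bias. Their sum has a simple mean, which shows that the true regret in a block is at most the linear regret of the \emph{upper occupancy bound}, with no error term (Lemma~\ref{lem:mixture}). Passing from that bound to the iterate of mirror descent costs one explicit term. This replaces the occupancy error, learner bias, comparator bias, and shift price of \citet[Lemmas~4.4 and~4.5]{zhang2026}. The value function of the true loss never appears, so we need not show that the value estimate is close to it.

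(ii) We compare each plausible transition with the lower endpoints of the confidence intervals, which it dominates. Flow conservation and Cauchy--Schwarz then control all reach probabilities (Lemma~\ref{lem:reach}). This replaces the Hellinger inequality for trajectory laws and the conversions between true and estimated widths \citep[Lemmas~C.2 and~4.2]{zhang2026}.

(iii) The same domination gives one variance inequality that holds under every plausible transition. Each part of the stability term is then bounded under its own occupancy measure (Lemma~\ref{lem:moment}), which avoids the change of measure in \citet[Lemma~4.7]{zhang2026}.

The algorithm is entirely Zhang's. We also keep, and prove again, several steps of the original analysis: the moments of the empirical averages, the telescoping of squared values, the bound on the size of the input, and the mirror descent argument with an interior comparator.

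\subsection{Related Work}\label{sec:related}

\paragraph{Adversarial MDPs with unknown transitions.}
Mirror descent over the occupancy measures of a confidence set is due to \citet{rosenberg2019}, and upper occupancy bounds to \citet{jin2020}. Under full information, \citet{tiapkin2025} and \citet{schlisselberg2026} obtained the $\sqrt X$ dependence with extra powers of $L$. The closest work after \citet{zhang2026} is that of \citet{li2026}, who combine temporal-difference corrections with a refinement of the resampling scheme of \citet{kulkarni2026}. Their Lemma~4.2 also evaluates the learner's corrected loss in one piece, for a different estimator. Their guarantee holds with high probability, which ours does not. It has more logarithmic factors and an additive term cubic in $A$, so it does not imply the bound proved here.

\paragraph{Origins of the techniques.}
We read the input of \BOMD{} as a doubly robust estimate \citep{dudik2011,jiang2016} of an advantage function. In off-policy evaluation, the bias of such an estimate is known to be a density-ratio error times a Bellman residual \citep{tang2020}, and our one error term has this form. Lower confidence endpoints were used as an optimistic transition by \citet{jin2023}. Our variance inequality is a version of the law of total variance, used for example by \citet{azar2017}. For adding a log-barrier to the entropy see \citet{bubeck2018}, and for the interior comparator see \citet{lee2020}.

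\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setting.}
The state set $\calX$ has size $X$ and is partitioned into nonempty layers $\calX_0=\{x_0\},\calX_1,\ldots,\calX_L=\{x_L\}$, so $L<X$. The layer of $x$ is $h(x)$. The action set $\calA$ has size $A$, and a \emph{pair} is an element of $(\calX\setminus\{x_L\})\times\calA$. A transition gives each pair a distribution on the next layer, and a policy gives each nonterminal state a distribution on $\calA$. The true transition $P$ is unknown. Losses $\ell_t(x,a)\in[0,1]$ are fixed in advance for $t=1,\ldots,T$. In episode $t$ the learner runs a policy of its choice from $x_0$ and sees the states $x_{t,h}$, its actions, and the losses of the pairs it visits. We write $\one_t(x)$ and $\one_t(x,a)$ for the indicators of a visit in episode $t$.

\paragraph{Functions and sub-transitions.}
Arithmetic on functions and inequalities between them are entrywise. Sums over $x$ omit $x_L$, and $\inner{f,g}\triangleq\sum_{x,a}f(x,a)g(x,a)$. A \emph{sub-transition} $\Pt$ is like a transition, except that its rows may have mass less than one. It acts on a function $\varphi$ on states by $[\Pt\varphi](x,a)\triangleq\sum_{x'\in\calX_{h(x)+1}}\Pt(x'|x,a)\varphi(x')$, and $\Pt\varphi^2$ means $\Pt(\varphi^2)$. Unless we define its values on pairs separately, a function on states is extended to pairs by ignoring the action.

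\paragraph{Occupancy measures, values, and regret.}
Run a policy $\pi$ under a sub-transition $\Pt$, and let the missing mass of a row end the episode. The probabilities of visiting $x$ and $(x,a)$ are denoted by $q^{\Pt,\pi}(x)$ and $q^{\Pt,\pi}(x,a)=q^{\Pt,\pi}(x)\pi(a|x)$. For a cost $c\ge0$ on states, the value $V=V^{\Pt,\pi}(\cdot;c)$ is the expected remaining cost:
\begin{equation}\label{eq:bellman}
V(x_L)=0,\qquad V(x)=c(x)+\sum_a\pi(a|x)[\Pt V](x,a).
\end{equation}
By induction over the layers, occupancy measures and values are nondecreasing in the entries of $\Pt$. For a set $\calP$ of transitions, $\Delta(\calP)$ is the set of all $q^{P',\pi}$ with $P'\in\calP$, viewed as functions on pairs. Let $q^\star$ minimize $\sum_t\inner{q,\ell_t}$ over $q\in\Delta(\{P\})$. The regret $\Reg$ is the learner's expected total loss minus $\sum_t\inner{q^\star,\ell_t}$.

\paragraph{Two identities.}
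If $\varphi(x_L)=0$, then $\langle q^{\Pt,\pi},\Pt\varphi\rangle=\sum_{x\ne x_0}q^{\Pt,\pi}(x)\varphi(x)$. This gives \emph{flow conservation} for every sub-transition:
\begin{equation}\label{eq:flow}
\inner{q^{\Pt,\pi},\ \varphi-\Pt\varphi}=\varphi(x_0).
\end{equation}
Next, call $f$ \emph{$\pi$-centered} if $\sum_a\pi(a|x)f(x,a)=0$ at every nonterminal $x$. For such $f$,
\begin{equation}\label{eq:centered}
\inner{\mu,f}=0\qquad\text{whenever $\mu$ has the form }\mu(x,a)=\mu(x)\pi(a|x).
\end{equation}
Here $\mu$ need not be an occupancy measure.

\section{Bias-Injected Block Occupancy Mirror Descent Revisited}\label{sec:algorithm}

We recall the algorithm in Section~\ref{sec:review}, derive the new decomposition of its regret in Section~\ref{sec:idea}, and state the guarantee in Section~\ref{sec:guarantee}.

\subsection{Review of \BOMD{}}\label{sec:review}

The parameters are
\[
\iota\triangleq14\log(XAT),\qquad
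\eta\triangleq\frac1L\sqrt{\frac{XA\iota}{T}},\qquad
m\triangleq\left\lceil\frac XL\right\rceil,\qquad
\gamma\triangleq\min\{16mL\eta,1\}.
\]
Note that $X\le mL\le2X$. The episodes form $K=\lfloor T/(2m)\rfloor$ blocks of length $2m$, and any leftover episodes are played arbitrarily.

Let $N_k(x,a)$ count the visits to $(x,a)$ before block $k$. Let $\Pb_k(x'|x,a)$ be the fraction of them that led to $x'$, or zero if there were none. Define
\[
s_k(x,a)\triangleq\sqrt{\frac{\iota}{\max\{1,N_k(x,a)-1\}}},\qquad
\beta_k(x'|x,a)\triangleq2s_k(x,a)\sqrt{\Pb_k(x'|x,a)}+\frac{14}{3}s_k(x,a)^2.
\]
The confidence set and the sub-transition formed by its lower endpoints are
\[
\calP_k\triangleq\{\text{transitions }P':\ |P'-\Pb_k|\le\beta_k\},\qquad
R_k\triangleq\max\{0,\Pb_k-\beta_k\}.
\]
Thus $R_k\le P'$ for all $P'\in\calP_k$. The regularizer is $\Psi(q)\triangleq\sum_{x,a}\big(q(x,a)-\frac1m\big)\log q(x,a)$, with Bregman divergence $\Dpsi$. Algorithm~\ref{alg:main} is that of \citet{zhang2026}, with the loss estimate and the bias written as one vector.

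\begin{algorithm}[t]
\caption{\BOMD{} \citep{zhang2026}}\label{alg:main}
Let $\qh_1$ be uniform on the pairs of each layer. For $k=1,\ldots,K$:
\begin{enumerate}
\item Set $\pi_k(a|x)\propto\qh_k(x,a)$, $u_k(x)=\max_{P'\in\calP_k}q^{P',\pi_k}(x)$, and $u_k(x,a)=u_k(x)\pi_k(a|x)$.
\item Run $\pi_k$ for the whole block. An independent fair coin decides which of the first and the last $m$ episodes form $I_{k,1}$. The other $m$ form $I_{k,2}$.
\item From $I_{k,2}$, compute
\[
O_k(x,a)=\frac1m\sum_{t\in I_{k,2}}\one_t(x,a)\ell_t(x,a),\qquad
c_k(x)=\frac{\sum_aO_k(x,a)}{u_k(x)+\gamma},\qquad
\Vh_k=V^{R_k,\pi_k}(\cdot;c_k).
\]
\item From $I_{k,1}$, compute
\begin{gather*}
\qt_k(x)=\frac1m\sum_{t\in I_{k,1}}\one_t(x),\qquad
\kappa_k(x)=1+\frac{u_k(x)-\qt_k(x)}{u_k(x)+\gamma},\\
S_k(x,a)=\frac1m\sum_{t\in I_{k,1}}\one_t(x,a)\Big(\Vh_k(x_{t,h(x)+1})-[R_k\Vh_k](x,a)\Big).
\end{gather*}
\item Let $\qh_{k+1}$ minimize $\eta\langle q,\dhat_k\rangle+\Dpsi(q,\qh_k)$ over $q\in\Delta(\calP_{k+1})$, where
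\begin{equation}\label{eq:input}
\dhat_k(x,a)=\frac{\kappa_k(x)O_k(x,a)}{u_k(x,a)}+\frac{S_k(x,a)}{u_k(x,a)}+\Big([R_k\Vh_k](x,a)-\Vh_k(x)\Big).
\end{equation}
\end{enumerate}
\end{algorithm}

The update is a well-defined convex program. Indeed, $\Delta(\calP_k)$ is the linear image of the polytope of unit flows $q(x,a,x')\ge0$ that satisfy $|q(x,a,x')-\Pb_k(x'|x,a)q(x,a)|\le\beta_k(x'|x,a)q(x,a)$. It has a positive point because $\beta_k\ge1/T$: take the uniform policy, use uniform rows at unvisited pairs, and mix every other row of $\Pb_k$ with weight $1/T$ of the uniform row. The barrier therefore keeps $\qh_k$ positive. We have $\qh_k=q^{\Ph_k,\pi_k}$ for some $\Ph_k\in\calP_k$, and so $0<\qh_k\le u_k\le1$.

\subsection{General Idea: The Mean Input Is a Mixture}\label{sec:idea}

Let $\ellbar_k$ be the average of the losses in block $k$, let $q_k\triangleq q^{P,\pi_k}$, and let $\E_k$ be the expectation given everything before the block. When we work within one block, we drop the index $k$ from all symbols except $\E_k$ and $\calP_k$.

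The random split gives two facts, conditionally on the past. First, the state-action sequences in $I_1$ are $m$ independent runs of $(P,\pi)$, and they are independent of $(O,c,\Vh)$. Second, each episode of the block belongs to $I_2$ with probability $1/2$, whatever its trajectory. Hence, with $\Vb\triangleq\E_k[\Vh]$,
\begin{equation}\label{eq:means}
\E_k[O]=q\ellbar,\qquad \E_k[\qt(x)]=q(x),\qquad \E_k[S]=q\cdot(P-R)\Vb.
\end{equation}
Put $\dbar\triangleq\E_k[\dhat\,]$, $\rho(x)\triangleq\frac{q(x)}{u(x)}$, and $\sigma(x)\triangleq\frac{q(x)}{u(x)+\gamma}$, and consider
\[
f^+\triangleq\ellbar+P\Vb-\Vb,\qquad f^-\triangleq\sigma\ellbar+R\Vb-\Vb.
\]
The function $f^+$ is the true loss shifted by a potential, which does not change the regret. The function $f^-$ is the advantage of $\pi$ in a model with smaller losses and smaller transition probabilities.

\begin{lemma}\label{lem:mixture}
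Suppose that $P\in\calP_k$. Then $0\le\Vb\le L$, the function $f^-$ is $\pi$-centered, and
\begin{equation}\label{eq:mixture}
\dbar=\rho f^++(1-\rho)f^-,\qquad -L\le f^-\le\dbar\le f^+\le L.
\end{equation}
Consequently,
\begin{equation}\label{eq:decomposition}
\inner{q-q^\star,\ellbar}\ \le\ \inner{u-q^\star,\dbar}
\ =\ \underbrace{\inner{\qh-q^\star,\dbar}}_{\OmdReg}+\underbrace{\inner{u-\qh,\dbar}}_{\Gap}.
\end{equation}
\end{lemma}

\begin{proof}
Taking expectations in the recursion \eqref{eq:bellman} for $\Vh$ gives $\Vb(x)=\sum_a\pi(a|x)[\sigma\ellbar+R\Vb](x,a)$, which says that $f^-$ is $\pi$-centered. Since $P\in\calP_k$, we have $0\le\sigma\le\rho\le1$ and $R\le P$. Thus $0\le\Vb(x)\le L-h(x)$ and $-L\le f^-\le f^+\le L$. By \eqref{eq:means}, $\rho\,\E_k[\kappa]=\rho+(1-\rho)\sigma$. As $\kappa$ and $O$ are independent, the mean of \eqref{eq:input} is
\[
\dbar=\big(\rho+(1-\rho)\sigma\big)\ellbar+\rho(P-R)\Vb+R\Vb-\Vb=\rho f^++(1-\rho)f^-.
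\]
This proves \eqref{eq:mixture}. Now $\rho u=q$, and $\inner{(1-\rho)u,f^-}=0$ by \eqref{eq:centered}, so $\inner{u,\dbar}=\inner{q,f^+}$. Using \eqref{eq:flow} for both $q$ and $q^\star$, and then $\dbar\le f^+$, we get
\[
\inner{q-q^\star,\ellbar}=\inner{q,f^+}-\inner{q^\star,f^+}\le\inner{u,\dbar}-\inner{q^\star,\dbar}.\qedhere
\]
\end{proof}

The centering of $f^-$ also explains why \Gap{} is small. By \eqref{eq:centered}, we may replace $\dbar$ in that term by $\dbar-f^-=\rho(f^+-f^-)$. Therefore
\begin{equation}\label{eq:product}
\Gap=\inner{q,\ \Big(1-\frac{\qh}{u}\Big)\Big((1-\sigma)\ellbar+(P-R)\Vb\Big)}.
\end{equation}
Apart from the effect of $\gamma$, both factors shrink with the confidence set. To bound them, all we need to know about $\Vb$ is that it lies in $[0,L]$.

\subsection{Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:main}
For every transition $P$ and every loss sequence fixed in advance, Algorithm~\ref{alg:main} has
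\[
\Reg\le77L\sqrt{XAT\iota}+\order\left(\frac{X^5A\iota^2}{L}\right).
\]
\end{theorem}

Since $L\ge1$, this contains Theorem~3.1 of \citet{zhang2026}.

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:each-term} states bounds for the two terms of \eqref{eq:decomposition}, and Section~\ref{sec:proof} adds them up. The lemmas are proved in Appendix~\ref{app:analysis}. The barrier requires a positive comparator, so we ask the confidence sets to contain a smoothed copy of $P$ as well. Let $P_0$ be the mixture of $P$, with weight $1-\frac1T$, and the transition with uniform rows, with weight $\frac1T$. Let $\calG_k$ be the event that $P,P_0\in\calP_j$ for all $j\le k$. These events decrease in $k$, and $\calG_k$ is decided before block $k$.

\begin{lemma}\label{lem:confidence}
For every $k$, the event $\calG_k$ fails with probability at most $4(XAT)^{-12}$.
\end{lemma}

\subsection{Bounding Each Term}\label{sec:each-term}

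\paragraph{Confidence widths.}
We measure uncertainty under the true occupancy measure only. Let
\[
\varepsilon_k(x,a)\triangleq\min\{1,\,36^2Xs_k(x,a)^2\},\qquad v_k\triangleq L\inner{q_k,\varepsilon_k}.
\]

\begin{lemma}\label{lem:reach}
Suppose that $P\in\calP_k$.
\begin{enumerate}
\item[(a)] For every $P'\in\calP_k$ and every function $\varphi$ on states, $\big((P'-R_k)\varphi\big)^2\le\varepsilon_k\,P'\varphi^2$.
\item[(b)] For every $x\ne x_L$, both $u_k(x)-q_k(x)$ and $u_k(x)-\qh_k(x)$ lie in $\big[0,\sqrt{v_ku_k(x)}\,\big]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:widths}
The widths satisfy $2m\sum_{k=1}^K\E[v_k]=\order(LX^2A\iota^2)$.
\end{lemma}

\paragraph{Bounding \Gap{}.}
Inserting Lemma~\ref{lem:reach} into \eqref{eq:product} gives the following bound.

\begin{lemma}\label{lem:gap}
If $P\in\calP_k$, then $\inner{u_k-\qh_k,\dbar_k}\le2Xv_k+X\sqrt{\gamma v_k}$.
\end{lemma}

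\paragraph{Bounding \OmdReg{}.}
With $\pi^{\mathrm u}$ the uniform policy, define the comparator and the local norm
\[
q^\circ\triangleq\Big(1-\frac1T\Big)q^\star+\frac1Tq^{P_0,\pi^{\mathrm u}},\qquad
\|f\|_k^2\triangleq\inner{\min\{\qh_k,\,m\qh_k^{\,2}\},\ f^2}.
\]
The first lemma below is the usual mirror descent inequality, and it holds for every outcome. The second bounds its stability term.

\begin{lemma}\label{lem:omd}
If $16mL\eta\le1$, then
\[
\sum_{k=1}^K\one\{\calG_k\}\inner{\qh_k-q^\circ,\dhat_k}\le\frac{LA\iota}{\eta}+\eta\sum_{k=1}^K\one\{\calG_k\}\|\dhat_k\|_k^2.
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
If $P\in\calP_k$, then $\E_k\|\dhat_k\|_k^2\le72L^2+6Lv_k/\gamma$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

If $16mL\eta>1$, then $T<256m^2XA\iota$, and the trivial bound $\Reg\le LT=\order(X^3A\iota/L)$ suffices. So assume that $\gamma=16mL\eta\le1$.

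By \eqref{eq:mixture} and $\|q^\circ-q^\star\|_1\le2L/T$, replacing $q^\star$ by $q^\circ$ in \OmdReg{} costs at most $2L^2/T$. By AM--GM, $X\sqrt{\gamma v_k}\le\eta L^2+4mX^2v_k/L$. Hence \eqref{eq:decomposition} and Lemma~\ref{lem:gap} give, on $\calG_k$,
\[
\inner{q_k-q^\star,\ellbar_k}\le\E_k\inner{\qh_k-q^\circ,\dhat_k}+\frac{2L^2}{T}+\eta L^2+\Big(2X+\frac{4mX^2}{L}\Big)v_k.
\]
The regret of block $k$ is $2m$ times the left-hand side. Multiply by $2m\one\{\calG_k\}$, sum over $k$, take expectations, and apply Lemma~\ref{lem:omd}. On $\calG_k$, Lemma~\ref{lem:moment} gives $\eta\,\E_k\|\dhat_k\|_k^2\le72\eta L^2+v_k$. The blocks where $\calG_k$ fails contribute at most $4LT(XAT)^{-12}\le1$ by Lemma~\ref{lem:confidence}, and the leftover episodes at most $2mL$. Since $2mK\le T$,
\[
\Reg\le\frac{2mLA\iota}{\eta}+73\eta L^2T+\Big(1+2X+\frac{4mX^2}{L}\Big)\,2m\sum_{k=1}^K\E[v_k]+2L^2+1+2mL.
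\]
As $mL\le2X$, the first two terms total at most $77L\sqrt{XAT\iota}$. The factor in parentheses is $\order(X^3/L^2)$, so by Lemma~\ref{lem:widths} the remaining terms are $\order(X^5A\iota^2/L)$.\qed

\section{Conclusion}\label{sec:conclusion}

We have given a short proof that \BOMD{} attains the rate $\otil(L\sqrt{XAT})$. Its mean input mixes the shifted true loss with a centered lower bound on that loss. The mixture is exact when tested against the upper occupancy bound and optimistic when tested against the comparator. This leaves the regret of mirror descent and one second-order term.

\appendix
\section{Omitted Details in Section~\ref{sec:analysis}}\label{app:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
We use the empirical Bernstein inequality \citep[Theorem~4]{maurer2009}. For $n\ge2$ i.i.d.\ variables in $[0,1]$ with mean $p$, sample mean $\bar p$, and unbiased sample variance $W$, it states that with probability at least $1-\delta$,
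\[
p-\bar p\le\sqrt{\frac{2W\log(2/\delta)}{n}}+\frac{7\log(2/\delta)}{3(n-1)}.
\]
For indicators, $W/n=\bar p(1-\bar p)/(n-1)$. Draw the successive next states of each pair in advance. Apply the inequality with $\delta=2e^{-\iota}$ to the indicator of each successor and to its complement, for all $2\le n\le T$. The total failure probability is at most $4X^2ATe^{-\iota}\le4(XAT)^{-12}$. Outside this event, $|P-\Pb_j|\le\beta_j-\frac73s_j^2\le\beta_j-\frac1T$ wherever $N_j\ge2$. Wherever $N_j\le1$, the constraint is vacuous because $\beta_j\ge1$. Since $|P_0-P|\le\frac1T$, both transitions lie in every $\calP_j$.
\end{proof}

\subsection{Proofs for Bounding Confidence Widths}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
(a) Consider one entry $p$ of $P'$, and the matching entries $\bar p$, $\beta$, $R$. From $\bar p\le p+\beta$ we get
\[
\beta\le2s\sqrt p+2s\sqrt\beta+5s^2\le2s\sqrt p+\frac\beta2+7s^2,
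\qquad\text{so}\qquad \beta\le4s\sqrt p+14s^2.
\]
Hence $0\le p-R\le\min\{p,2\beta\}\le36s\sqrt p$, where we use $p$ if $\sqrt p\le s$ and $2\beta$ otherwise. By Cauchy--Schwarz over the successors, this gives $((P'-R)\varphi)^2\le36^2Xs^2P'\varphi^2$. Also $((P'-R)\varphi)^2\le(P'|\varphi|)^2\le P'\varphi^2$.

(b) Fix a state $z\ne x_L$, choose $P'\in\calP_k$ attaining $u(z)$, and put $q'=q^{P',\pi}$ and $r=q^{R,\pi}$. By monotonicity, $r$ is below each of $q$, $\qh$, and $q'$, and these are below $u$. It is thus enough to show that $u(z)-r(z)\le\sqrt{vu(z)}$.

Let $\varphi(x)\in[0,1]$ be the probability of visiting $z$ when starting from $x$ under $(P',\pi)$. Then $\varphi(x_0)=u(z)$ and $\varphi(x)=\one\{x=z\}+\sum_a\pi(a|x)[P'\varphi](x,a)$. Flow conservation for $r$ gives
\[
u(z)=\inner{r,\varphi-R\varphi}=r(z)+\inner{r,(P'-R)\varphi}.
\]
By (a), Cauchy--Schwarz, and $\varphi^2\le\varphi$,
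\[
\inner{r,(P'-R)\varphi}^2\le\inner{r,\varepsilon}\inner{r,P'\varphi}\le\inner{q,\varepsilon}\inner{q',P'\varphi}=\frac vL\sum_{x\ne x_0}q'(x)\varphi(x).
\]
In the last sum, each layer up to that of $z$ contributes $q'(z)=u(z)$, and later layers contribute zero. The sum is therefore at most $Lu(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
Charge $\varepsilon_k(x,a)$ for each visit to $(x,a)$ in block $k$. The expected total charge is $2m\sum_k\E\inner{q_k,\varepsilon_k}$. If the $j$th visit to a pair falls in block $k$, then $N_k(x,a)\ge j-2m$. That visit costs at most $1$, and at most $36^2X\iota/(j-2m-1)$ if $j>2m+1$. Each pair is thus charged at most $2m+1+36^2X\iota(1+\log T)=\order(X\iota^2)$. Sum over the pairs and multiply by $L$.
\end{proof}

\subsection{Proof for Bounding \Gap{}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Lemma~\ref{lem:reach} and $0\le\Vb\le L$ give
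\[
0\le1-\frac{\qh(x)}{u(x)}\le\sqrt{\frac{v}{u(x)}},\qquad
1-\sigma(x)=\frac{u(x)-q(x)+\gamma}{u(x)+\gamma}\le\frac{\sqrt v+\sqrt\gamma}{\sqrt{u(x)}},\qquad
(P-R)\Vb\le L\sqrt\varepsilon.
\]
Insert these in \eqref{eq:product} and use $\sum_xq(x)/u(x)\le X$, together with Cauchy--Schwarz for the term containing $\varepsilon$:
\[
\Gap\le X\big(v+\sqrt{\gamma v}\big)+L\sqrt{Xv}\sqrt{\inner{q,\varepsilon}}.
\]
The last term equals $\sqrt{LX}\,v\le Xv$.
\end{proof}

\subsection{Proofs for Bounding \OmdReg{}}

Both proofs use that $0\le c\le1/\gamma$, so that $\Vh$ and $R\Vh$ take values in $[0,L/\gamma]$.

\begin{proof}[Proof of Lemma~\ref{lem:omd}]
We have $|\kappa O|\le2/\gamma$, while $|S|$ and $|R\Vh-\Vh|$ are at most $L/\gamma$. Since $\qh\le u\le1$, it follows that $\eta\qh\,|\dhat\,|\le4L\eta/\gamma=1/(4m)$. We claim that for every positive function $w$ on pairs,
\begin{equation}\label{eq:stability}
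\eta\inner{\qh_k-w,\dhat_k}-\Dpsi(w,\qh_k)\le\eta^2\|\dhat_k\|_k^2.
\end{equation}
At one pair, write $y=\qh_k(x,a)$, $\theta=\eta\dhat_k(x,a)$, and $w(x,a)=\lambda y$, so that $|my\theta|\le\frac14$. This pair contributes
\[
y\theta(1-\lambda)-y(\lambda\log\lambda-\lambda+1)-\frac1m(\lambda-1-\log\lambda)
\]
to the left-hand side, and both subtracted terms are nonnegative. If $my\ge1$, then $|\theta|\le\frac14$. Dropping the last term and maximizing over $\lambda$ leaves $y(e^{-\theta}-1+\theta)\le y\theta^2$. If $my<1$, dropping the middle term and maximizing leaves $\frac1m(my\theta-\log(1+my\theta))\le my^2\theta^2$. This proves \eqref{eq:stability}.

Let $n\le K$ be the last block for which $\calG_n$ holds ($\calG_1$ always does). For $k<n$, convexity gives $q^\circ\in\Delta(\calP_{k+1})$, so the first-order condition for $\qh_{k+1}$ yields
\[
\eta\inner{\qh_{k+1}-q^\circ,\dhat_k}\le\Dpsi(q^\circ,\qh_k)-\Dpsi(q^\circ,\qh_{k+1})-\Dpsi(\qh_{k+1},\qh_k).
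\]
Add \eqref{eq:stability} with $w=\qh_{k+1}$ and sum over $k<n$. Then add \eqref{eq:stability} for $k=n$ with $w=q^\circ$. The divergences telescope to $\Dpsi(q^\circ,\qh_1)$. On each layer, $\qh_1$ is constant and has the same mass as $q^\circ$, so this divergence equals $\Psi(q^\circ)-\Psi(\qh_1)$. Every entry of $P_0$ is at least $1/(XT)$, so $q^\circ\ge1/(XAT^2)$ and
\[
\Psi(q^\circ)-\Psi(\qh_1)\le\frac{XA}{m}\log(XAT^2)+L\log(XA)\le LA\iota.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $P'$ be any transition in $\calP_k$ and let $q'=q^{P',\pi}$. We first prove two inequalities under $q'$, and then apply them with $P'=P$ and $P'=\Ph$.

The frequency of an event of probability $p$ in $m$ independent trials has second moment at most $p^2+p/m$. Both $c(x)$ and $\tau(x)\triangleq\qt(x)/u(x)$ are at most a visit frequency of $x$ divided by $u(x)$. Since $q,q'\le u$,
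\begin{equation}\label{eq:frequency}
\max\left\{\E_k\inner{q',c^2},\ \E_k\inner{q',\tau^2}\right\}\le\sum_xq'(x)\Big(1+\frac{1}{mu(x)}\Big)\le L+\frac Xm\le2L.
\end{equation}

Next put $F\triangleq R\Vh$, so that $F^2\le(P'\Vh)^2\le P'\Vh^2$. By \eqref{eq:bellman}, the average of $\Vh-F$ under $\pi(\cdot|x)$ is $c(x)$. Flow conservation with $\varphi=\Vh^2$ therefore gives
\[
\inner{q',\ P'\Vh^2-F^2+(F-\Vh)^2}=\inner{q',\ P'\Vh^2-\Vh^2+2\Vh(\Vh-F)}\le2\inner{q',c\Vh}.
\]
Hold $c$ fixed, and let $y_0,\ldots,y_{L-1}$ be the states of a fresh run of $(P',\pi)$. Since $\Vh\le V^{P',\pi}(\cdot;c)$, the quantity $\langle q',c\Vh\rangle$ is at most the mean of $\sum_{h\le j}c(y_h)c(y_j)\le L\sum_hc(y_h)^2$. It is thus at most $L\inner{q',c^2}$. With \eqref{eq:frequency}, we conclude that
\begin{equation}\label{eq:variance}
\E_k\inner{q',P'\Vh^2-F^2}+\E_k\inner{q',(F-\Vh)^2}\le4L^2,
\end{equation}
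where both terms are nonnegative.

We now bound the three summands of \eqref{eq:input}. For the first two we use that, at every pair, $q,\qh\le u$ implies
\begin{equation}\label{eq:weight}
\min\{\qh,m\qh^{\,2}\}\cdot\frac{q^2+q/m}{u^2}\le2q.
\end{equation}

\emph{First summand.} The variables $O$ and $\kappa$ are independent, $\E_k[O^2]\le q^2+q/m$, and $-\tau\le\kappa\le2$. By \eqref{eq:weight} and \eqref{eq:frequency},
\[
\E_k\|\kappa O/u\|_k^2\le2\,\E_k\inner{q,4+\tau^2}\le12L.
\]

\emph{Second summand.} Let $G(x,a)\triangleq\sum_{x'}P(x'|x,a)\big(\Vh(x')-F(x,a)\big)^2$. By Lemma~\ref{lem:reach}(a),
\[
G=P\Vh^2-(P\Vh)^2+\big((P-R)\Vh\big)^2\le P\Vh^2-F^2+\varepsilon P\Vh^2.
\]
Given $\Vh$, each entry of $S$ is an average of $m$ i.i.d.\ variables with second moment $qG$ and squared mean at most $q^2G$. So $\E_k[S^2]\le(q^2+q/m)\E_k[G]$. Moreover, $\E_k[\Vh^2]\le(L/\gamma)\Vb\le L^2/\gamma$. By \eqref{eq:weight} and by \eqref{eq:variance} with $P'=P$,
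\[
\E_k\|S/u\|_k^2\le2\,\E_k\inner{q,G}\le8L^2+2Lv/\gamma.
\]

\emph{Third summand.} By \eqref{eq:variance} with $P'=\Ph$,
\[
\E_k\|F-\Vh\|_k^2\le\E_k\inner{\qh,(F-\Vh)^2}\le4L^2.
\]
Altogether, $\E_k\|\dhat\,\|_k^2\le3(12L+12L^2+2Lv/\gamma)\le72L^2+6Lv/\gamma$.
\end{proof}

\section*{AI Statement}
The proof and the text of this paper were produced by an AI system. They have not been checked by a proof assistant.

\end{document}
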